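# CONTINUAL FINE-TUNING WITH FROZEN DIRECTIONS AND PROVABLY NEAR-OPTIMAL GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual fine-tuning method can protect old adapters by freezing each rank-one tuning direction once it is learned. Later tasks reweight the old directions and append new ones. We ask how many more directions this requires than joint training. Suppose that $R$ shared directions in a $p\times q$ layer solve every task, with bounded coefficients and factor matrices of bounded spectral norm. For any fixed tolerance, we give a polynomial-time learner that solves every task with $O(R\log n\,(\log\log n)^2)$ frozen directions in expectation, where $n=p+q$. The number and order of tasks are arbitrary, and the shared directions may be overcomplete and unidentifiable. Earlier general guarantees for frozen features are quadratic in $R$. We prove that $\Omega(R\log n)$ directions can be necessary, so the price of freezing is $(\log n)^{1+o(1)}$. Without the spectral condition, the price is $\tilde O(\sqrt n)$. At high precision a polynomial price is unavoidable, because joint training can exploit fast matrix multiplication and a frozen learner cannot.

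## 1 INTRODUCTION

A continual learner must commit to a solution for each task before it sees the next one. One way to keep those solutions intact is to freeze what has been learned and add capacity as needed (Rusu et al., 2016). The cost is that early features are chosen without knowing which ones later tasks could have shared.

Low-rank adaptation (LoRA) (Hu et al., 2021) gives this trade-off a precise form. In PROTEUS (Le et al., 2026, Eq. 10), each adapter is a linear combination of all earlier rank-one directions plus some new ones. The pool of directions grows with every task. To bound it, Le et al. assume that later tasks bring less new information and impose a geometrically decaying rank schedule. This costs little on CIFAR-100 but about 7.5 accuracy points on ImageNet-R (their Appendix H).

This leaves a basic question open: *if a small pool solves all tasks jointly, can a nearly as small pool be built one task at a time, without ever revising a direction?* The difficulty is that an update has many rank-one decompositions, and only future tasks reveal which one is reusable.

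**Contribution.** We call the ratio between the two pool sizes the *price of freezing* and establish the following.

**1. Logarithmic Price.** For bounded coefficients and factors of bounded spectral norm, the price is $O(\log n\,(\log\log n)^2)$ at any fixed tolerance (Theorem 3.3). The learner runs in polynomial time and needs only a convex description of each task (Section 4).

**2. Arbitrary Pools.** With no geometric condition on the shared directions, the price is $\tilde O(\sqrt n)$ (Theorem 3.4).

**3. Lower Bounds.** The factor $\log n$ is necessary even for orthonormal directions. A polynomial dependence on the inverse tolerance is also necessary (Section 5).

## 2 PROBLEM FORMULATION AND EXISTING LITERATURE

**Problem Formulation.** Fix one adapted layer and let $n=p+q$. A *direction* is a matrix $ba^\top$ with unit vectors $b\in\mathbb R^p$ and $a\in\mathbb R^q$. Matrix inner products and distances are Frobenius, and $\|\cdot\|_*$ is the nuclear norm. The letter $C$ denotes absolute constants.

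A *task* is a closed convex set $\mathcal C_t\subseteq\mathbb R^{p\times q}$ of acceptable updates. It can be a single fine-tuned update, a ball around a noisy update, or the set on which a convex loss reaches a prescribed level. The stream of tasks is fixed in advance but unknown to the learner.

**Definition 2.1** (Frozen Learner). A frozen learner sees $\mathcal C_1,\mathcal C_2,\ldots$ in order and outputs nested sets of directions $D_1\subseteq D_2\subseteq\cdots$, with union $D$. It is *$\epsilon$-accurate* if, with probability one, $\operatorname{dist}(\mathcal C_t,\operatorname{span}D_t)\le\epsilon$ for every $t$.

For a Lipschitz loss, such a learner is within $O(\epsilon)$ of the prescribed level on every task. Its old adapters never change.

**Assumption 2.2** (Joint Realizability). A stream is *$(R,\kappa)$-realizable* if there are directions $\phi_i=b_ia_i^\top$, $i\le R$, with

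$$\sum_i a_ia_i^\top\preceq\kappa I,\qquad \sum_i b_ib_i^\top\preceq\kappa I,$$

such that each $\mathcal C_t$ contains a matrix $\sum_i s_{ti}\phi_i$ with $\sum_i s_{ti}^2\le1$.

The coefficient bound fixes the scale of $\epsilon$. The spectral condition is only an upper bound: any union of $\kappa$ orthonormal systems satisfies it. Directions may repeat, $R$ may exceed $n$, and the decomposition need not be unique.

**Existing Literature.** Three lines of work are closest.

**1. Lifelong Feature Learning.** Balcan et al. (2015) learn a task from scratch whenever the stored features fail on it. For tasks sharing $R$ nonlinear features, Cao et al. (2022) bound the number of frozen features by $O(R^2\log(\log R/\epsilon))$. They reach $O(R)$ through a refinement step that replaces old features. Their setting allows general features and has no spectral condition. For rank-one directions, we know of no earlier near-linear bound without identifiability assumptions.

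**2. Tensor Decomposition.** For single-matrix tasks, the smallest exact joint pool has size equal to the tensor rank of the stacked updates. Online recovery is known under incoherence and distributional assumptions (Rambhatla et al., 2020). General offline bicriteria algorithms return rank quadratic in $R$, with a stronger, relative-error guarantee (Song et al., 2019).

**3. Online Covering.** Online set cover has a competitive ratio with a logarithmic factor in the number of candidates (Alon et al., 2009). For a net of directions, that logarithm is of order $n$. Elad et al. (2016) extend online covering to semidefinite constraints.

**Overview of the approach.** We use the covering framework with an adaptively generated family of candidates. The candidates are matrix exponential weights (Tsuda et al., 2005) driven by random signs, as in the trace supermartingales of matrix concentration (Tropp, 2011). The idea that a rare random contraction exposes a hidden component comes from tensor decomposition (Ma et al., 2016; Schramm & Steurer, 2017). We track the candidates by dyadic chaining and round with a one-sided version of online barrier sampling (Batson et al., 2012; Cohen et al., 2016). The central new step is Theorem 3.2.

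## 3 FROZEN ADAPTATION WITH PROVABLE GROWTH RATE

We first allow directions to be added with fractional weights. Section 4 converts the result into an ordinary pool.

**Definition 3.1** (Weighted Pool). A weighted pool is a finite list of directions $\psi$ with weights $\mu_\psi\ge0$. It defines an operator, a quadratic form and an ellipsoid:

$$\Sigma=\sum_\psi\mu_\psi\,\psi\otimes\psi,\qquad \Sigma[X]=\sum_\psi\mu_\psi\langle\psi,X\rangle^2,\qquad \mathcal E(\Sigma)=\Big\{\sum_\psi z_\psi\sqrt{\mu_\psi}\,\psi:\|z\|_2\le1\Big\}.$$

Its *mass* is $\operatorname{tr}\Sigma=\sum_\psi\mu_\psi$. Pools are added by concatenation and scaled by scaling their weights.

If $\operatorname{dist}(\mathcal C_t,\mathcal E(\Sigma))>\delta$, convex separation gives a *witness*: a matrix $X$ with $\|X\|_F=1$ and

$$\langle X,M\rangle\ge\sqrt{\Sigma[X]}+\delta\quad\text{for all }M\in\mathcal C_t .$$

Assumption 2.2 and Cauchy–Schwarz then imply

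$$\sum_{i=1}^R\langle X,\phi_i\rangle^2\ \ge\ \Sigma[X]+\delta^2. \tag{1}$$

### 3.1 POOL GROWTH ALGORITHM

**I. Intuition.** By (1), witnesses correlate with the hidden directions more than with the learner's pool. Add the witnesses with random signs, and give each sign pattern a weight that is exponential in the top eigenvalue of the sum. A direction that correlates with many witnesses makes the expected weight enormous. However, the expected weight can grow only when a witness correlates with the leading eigenspaces of these sums. If the learner keeps those eigenspaces represented in its pool, the weight stays small and the witnesses must run out.

**II. Design.** Fix integers $k\ge1$ and $N\ge2$, and set

$$\Theta=6\big(k\log n+\log(16N^3)\big),\quad w_{\max}=16N^3e^{\Theta+1},\quad \ell=\lceil\log_2(7k+\log_2N)\rceil,\quad L=\ell+2^\ell .$$

The procedure receives at most $N$ matrices $X_1,X_2,\ldots$ of unit Frobenius norm. Write $\bar X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$.

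*Random walk.* Draw a birth time $\beta$ uniformly from $\{1,\ldots,N\}$ and independent uniform signs $\xi_1,\ldots,\xi_N$. Starting from the $n\times n$ matrix $H_0=0$, define

$$H_j=H_{j-1}+\xi_jA_j-2A_j^2,\qquad Z_j=\operatorname{tr}e^{H_j},\qquad Y_j=\frac{e^{H_j}}{Z_j},\qquad w_j=\Big(\frac{Z_j}{n}\Big)^k. \tag{2}$$

Here $A_j=\bar X_j/(10k)$ if $j\ge\beta$ and $w_{j-1}<w_{\max}$, and $A_j=0$ otherwise. Let $K_j=Y_j^{1/2}$.

*Trackers.* Adding every $Y_j$ to the pool would cost too much, so we follow the walk at $L$ resolutions. Tracker $r\in\{1,\ldots,L\}$ *resets* at time $0$. After a reset at time $\tau$, it next resets at the first $j>\tau$ with

$$\|K_j-K_\tau\|_F>2^{-r}\quad\text{or}\quad|\log(w_j/w_\tau)|>1 .$$

Let $K_j^{(r)}$ be the value of $K$ at its last reset up to and including time $j$. Thus $\|K_j-K_j^{(r)}\|_F\le2^{-r}$. Omitting the time index, put $T^{(0)}=0$ and

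$$T^{(r)}=\begin{cases}(K^{(r)})^2,&1\le r\le\ell,\\ (K^{(\ell)})^2-(K^{(r)}-K^{(\ell)})^2,&\ell<r\le L,\end{cases}\qquad \Delta^{(r)}=T^{(r)}-T^{(r-1)}. \tag{3}$$

Call $j$ an *$r$-event* if some tracker $r'\le r$ resets at time $j$. Let $c_r=1$ for $r\le\ell$ and $c_r=2^{-\ell}$ for $r>\ell$, so that $\sum_rc_r=\ell+1$.

*Additions.* For a symmetric matrix $\Delta$, let $\sum_i\sigma_i\psi_i$ be a singular value decomposition of twice its upper-right $p\times q$ block. Let $S(\Delta)$ be the pool that gives $\psi_i$ the weight $\sigma_i\sum_{i'}\sigma_{i'}$. Norm duality and Cauchy–Schwarz give

$$\operatorname{tr}S(\Delta)\le\|\Delta\|_*^2,\qquad S(\Delta)[X]\ge\langle\bar X,\Delta\rangle^2\quad\text{for all }X. \tag{4}$$

The procedure outputs

$$\Sigma_j=\sum_{i=0}^j\mathbb E\Lambda_i,\qquad\text{where}\quad \Lambda_i=e^2(\ell+1)\,w_i\sum_{r:\ i\text{ is an }r\text{-event}}c_r^{-1}S(\Delta_i^{(r)}). \tag{5}$$

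The expectation is over the finitely many values of $(\beta,\xi)$. Hence $\Sigma_j$ is a growing weighted pool determined by $X_1,\ldots,X_j$, and $\Sigma_0=0$.

### 3.2 PROVABLE GROWTH RATE

The first theorem concerns this procedure alone and makes no assumption about tasks.

**Theorem 3.2.** *[Bounding Witness Correlation] Let $J\le N$, let $X_1,\ldots,X_J$ have unit Frobenius norm, and put $G=\sum_{j\le J}\Sigma_{j-1}[X_j]$. Then:*

*(a) $\operatorname{tr}\Sigma_J\le C\ell^2(1+G)$.*

*(b) If $G\le N^2$, every direction $ba^\top$ satisfies, with $v=(b,a)/\sqrt2$,*

$$\sum_{j\le J}(b^\top X_ja)^2\ \le\ 100\,\Theta+\frac{12}{k}\sum_{j\le J}\|\bar X_jv\|^2. \tag{6}$$

Appendix A contains the proof. Although (6) holds for a continuum of directions, the dimension enters only through $\log n$. Summing it over the hidden pool and comparing with (1) yields the main result.

**Theorem 3.3.** *[Logarithmic Price of Freezing] Let $\kappa\ge1$ and $0<\epsilon\le1$. There is an $\epsilon$-accurate frozen learner, knowing only $p,q,\kappa,\epsilon$, such that on every $(R,\kappa)$-realizable stream of any length,*

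$$\mathbb E|D|\ \le\ C\,R\,\frac{\kappa}{\epsilon^4}\,\log n\,\log^2\!\Big(\frac{4\kappa\log n}{\epsilon}\Big).$$

*Growing the pool takes $n^{O(\kappa/\epsilon^2)}$ real matrix operations in total, plus one closest-pair computation between a task and an ellipsoid for each task and each witness.*

The proof is in Appendices B and C. In particular, the ranks added over an infinite stream have a bounded expected sum, without any assumption that later tasks are less informative. The spectral condition can also be removed at a higher price.

**Theorem 3.4.** *[Arbitrary Pools] Let $0<\epsilon\le1$. There is an $\epsilon$-accurate frozen learner, knowing only $p,q,\epsilon$, such that on every $(R,\kappa)$-realizable stream, whatever the value of $\kappa$,*

$$\mathbb E|D|\le C\,R\sqrt n\;\epsilon^{-2}\log^4(n/\epsilon).$$

Appendix D contains the proof. For $R$ of order $n$ and fixed $\epsilon$, the bound is $\tilde O(R^{3/2})$. We make no efficiency claim for this learner.

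## 4 POLYNOMIAL-TIME ALGORITHM DESIGN

**1. Rounding the Weights.** The following lemma, proved in Appendix B, turns a weighted pool into an ordinary one.

**Lemma 4.1.** *[Online Rounding] Fix $\delta>0$ and a finite sequence of weighted directions. An online randomized rule selects a subset $D$ such that, after every arrival, all of $\mathcal E(\Sigma)$ lies within distance $\delta$ of $\operatorname{span}D$, and $\mathbb E|D|\le\operatorname{tr}\Sigma/\delta^2$.*

**2. Estimating the Additions.** The cap $w_{\max}$ bounds the mass of $\Lambda_j$ by $n^{O(k)}$ for the parameters below. We can therefore replace $\mathbb E\Lambda_j$ by an average over $n^{O(k)}$ simulated walks (Appendix C).

---

**Algorithm 1** Frozen Pool Growth

1. Set $\delta=\epsilon/2$, $k=\lceil24\kappa/\delta^2\rceil$, $N=(10kn)^3$, $j=0$, $\Sigma=0$ and $D=\emptyset$.
2. For each task $\mathcal C_t$:
   - While $j<N$ and $\operatorname{dist}(\mathcal C_t,\mathcal E(\Sigma))>\delta$:
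     - Increase $j$ and compute a witness $X_j$.
     - Append $\mathbb E\Lambda_j$, or its sample average, to $\Sigma$.
     - Update $D$ by Lemma 4.1.
   - If $j=N$, extend $D$ by coordinate directions until it spans $\mathbb R^{p\times q}$.
   - Store the coefficients of a matrix in $\operatorname{span}D$ within distance $\epsilon$ of $\mathcal C_t$.

---

A direction already in the span is never added, so $|D|\le pq$ always.

## 5 LOWER BOUNDS

Both bounds below use single-matrix tasks and apply to learners with unlimited computation and memory. They are proved in Appendix E.

**Theorem 5.1.** *[The Logarithm Is Necessary] Let $p=q=R$ be a sufficiently large power of two. Every $\frac14$-accurate frozen learner has $\mathbb E|D|\ge R\log R/C$ on some $(R,1)$-realizable stream.*

Thus, for fixed $\kappa\ge1$ and $\epsilon\le1/4$, the worst-case price in Theorem 3.3 is optimal up to a factor $O((\log\log n)^2)$.

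**Theorem 5.2.** *[High Precision Has a Polynomial Price] For $d\ge1$, let $h=2^d$, $R=4\cdot7^d$ and $\epsilon=h^{-7}/2$. There are $p,q$ with $n=O(h^3)$ such that every $\epsilon$-accurate frozen learner has $\mathbb E|D|\ge h^3/3$ on some $(R,4)$-realizable stream. On these instances the price is $\Omega(\epsilon^{-1/40})$ and $\Omega(n^{1/16})$.*

*If the coefficient bound is dropped, streams spanned by $R$ directions can force $R^{3/\omega-o(1)}$ frozen directions, even at relative error $1/2$. Here $\omega$ is the exponent of real matrix multiplication.*

## 6 CONCLUSION

For bounded joint solutions and fixed tolerance, freezing tuning directions costs a logarithmic factor in pool size, up to doubly logarithmic terms. The learner does not have to identify the shared directions to achieve this. At high precision, joint training can save directions through cancellation, and no frozen learner can reproduce those savings.

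# APPENDIX

## A BOUNDING THE WITNESS CORRELATION

### A.1 LIST OF STANDARD FACTS

Let $H,B,U,V$ be symmetric, and let $Y,Y'$ be positive definite with trace one. Write $\mathrm{KL}(Y\|Y')=\operatorname{tr}Y(\log Y-\log Y')$.

**F1** (Golden–Thompson). $\operatorname{tr}e^{H+B}\le\operatorname{tr}(e^He^B)$.

**F2** (Gibbs principle). $\log\operatorname{tr}e^{\log Y'+B}\ge\langle B,Y\rangle-\mathrm{KL}(Y\|Y')$.

**F3.** $\|Y^{1/2}-Y'^{1/2}\|_F^2\le\mathrm{KL}(Y\|Y')$.

**F4.** $\|U^2-V^2\|_*\le(\|U\|_F+\|V\|_F)\|U-V\|_F$.

For F1 and F2 see Carlen (2010). F3 is the classical Hellinger–KL inequality for the distributions $y_i\langle u_i,u'_j\rangle^2$ and $y'_j\langle u_i,u'_j\rangle^2$ on pairs $(i,j)$, formed from the eigenpairs of $Y$ and $Y'$. F4 follows from $U^2-V^2=U(U-V)+(U-V)V$.

### A.2 THEORETICAL ANALYSIS

**I. High-Level Results.** Step 1 shows that the expected weight grows only through correlation between $X_j$ and $Y_{j-1}$. Step 2 shows that the same correlation controls the tracker resets. Step 3 bounds this correlation in terms of $G$ and proves (a). Step 4 shows that a violation of (b) would make the expected weight too large.

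**II. Technical Proofs.** The matrices $X_j$ are fixed, and we use the filtration generated by $(\beta,\xi_1,\ldots,\xi_j)$. The quantities

$$m_j=\langle A_j,Y_{j-1}\rangle,\qquad \nu_j=\langle A_j^2,Y_{j-1}\rangle$$

are known at time $j-1$ and satisfy $m_j^2\le\nu_j\le(10k)^{-2}$. Put

$$P=\mathbb E\sum_{j\le J}w_{j-1}k^2m_j^2,\qquad Q=\mathbb E\sum_{j\le J}w_{j-1}k\nu_j .$$

**Step 1: Growth of the weight.** Let $\lambda_j=\log(Z_j/Z_{j-1})$. Then

$$\xi_jm_j-2\nu_j\ \le\ \lambda_j\ \le\ \xi_jm_j-\nu_j. \tag{7}$$

The lower bound is F2 with $Y=Y'=Y_{j-1}$. The upper bound follows from F1 and the inequality $e^{x-2x^2}\le1+x-x^2$ for $|x|\le1/10$. In particular $|\log(w_j/w_{j-1})|=k|\lambda_j|\le1$. Averaging over $\xi_j$ gives

$$\mathbb E_{j-1}w_j\le w_{j-1}\cosh(km_j)e^{-k\nu_j}\le w_{j-1}\big(1+k^2m_j^2-k\nu_j/2\big).$$

Summing over time and using $w_0=1$ and $w_J\ge0$, we obtain

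$$Q\le2(1+P),\qquad \mathbb Ew_j\le1+P\quad(j\le J). \tag{8}$$

**Step 2: Resets are rare.** We claim that

$$\mathbb E\sum_{j\le J:\ j\text{ is an }r\text{-event}}w_j\ \le\ C4^r(1+P). \tag{9}$$

Let $\tau$ and $\tau'$ be consecutive reset times of tracker $r$, with $\tau'=\infty$ if no further reset occurs by time $J$. Condition on the history up to $\tau\le J$, and put

$$\sigma=\min(\tau',J),\qquad \zeta=\mathbb E_\tau\sum_{\tau<j\le\sigma}(k^2m_j^2+k\nu_j).$$

All sums in the next two paragraphs run over $\tau<j\le\sigma$.

By (7), the event $|\log(w_\sigma/w_\tau)|>1$ requires $k|\sum\xi_jm_j|>1/2$ or $2k\sum\nu_j>1/2$. The first sum is a stopped martingale with second moment $\mathbb E_\tau\sum m_j^2$. The Chebyshev and Markov inequalities therefore bound the probability of this event by $4\zeta$.

For the other reset condition, let $U_j=\operatorname{tr}\exp(\log Y_\tau+2(H_j-H_\tau))$. By F1 and $\cosh(2x)e^{-4x^2}\le1$, this is a supermartingale with $U_\tau=1$. Hence $\mathbb E_\tau\log U_\sigma\le0$. The definition of $Y_j$ gives

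$$\mathrm{KL}(Y_\sigma\|Y_\tau)=\langle H_\sigma-H_\tau,Y_\sigma\rangle-\sum\lambda_j .$$

Consequently F2 yields $\log U_\sigma\ge\mathrm{KL}(Y_\sigma\|Y_\tau)+2\sum\lambda_j$. By F3 and (7),

$$\mathbb E_\tau\|K_\sigma-K_\tau\|_F^2\le-2\,\mathbb E_\tau\sum\lambda_j\le4\,\mathbb E_\tau\sum\nu_j\le4\zeta .$$

Combining the two conditions, $\Pr_\tau(\tau'\le J)\le8\cdot4^r\zeta$. Also $w_{\tau'}\le e^2w_\tau$ when $\tau'\le J$, and $w_\tau\le e\,w_{j-1}$ for $\tau<j\le\sigma$. Therefore

$$\mathbb E_\tau\big[w_{\tau'}\mathbf 1_{\tau'\le J}\big]\le8e^34^r\,\mathbb E_\tau\sum_{\tau<j\le\sigma}w_{j-1}(k^2m_j^2+k\nu_j).$$

Summing over successive resets, the expected total weight at the resets of tracker $r$ is at most $1+8e^34^r(P+Q)$. Summing over the trackers $r'\le r$ and using (8) proves (9).

**Step 3: Proof of (a).** Fix $j$ and $r$, and let $i\le j$ be the last $r$-event. Then $\Delta_j^{(r)}=\Delta_i^{(r)}$. Moreover $w_j\le e^2w_i$, because tracker $1$ does not reset in $(i,j]$. By Cauchy–Schwarz, (4) and (5), every $X$ satisfies

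$$w_j\langle\bar X,T_j^{(L)}\rangle^2\le(\ell+1)w_j\sum_rc_r^{-1}\langle\bar X,\Delta_j^{(r)}\rangle^2\le\sum_{i\le j}\Lambda_i[X]. \tag{10}$$

At time $j-1$, write $E=K-K^{(\ell)}$. Expanding the squares in (3) gives

$$Y=T^{(L)}+\big[(K^{(L)}-K^{(\ell)})^2-E^2\big]+(KE+EK).$$

By F4, the bracket has nuclear norm at most $3\cdot2^{-\ell}2^{-L}\le1/N$. Since $\|A_jK\|_F^2=\nu_j$, we also have $|\langle A_j,KE+EK\rangle|\le2^{1-\ell}\sqrt{\nu_j}$. Using $(x+y+z)^2\le3(x^2+y^2+z^2)$ and $4^\ell\ge49k$, we get

$$k^2m_j^2\le0.03\,\langle\bar X_j,T_{j-1}^{(L)}\rangle^2+0.03\,N^{-2}+k\nu_j/4 .$$

Multiply by $w_{j-1}$, take expectations and sum over $j$. By (10) and (8),

$$P\le G+0.03(1+P)+Q/4\le G+0.53(1+P).$$

Hence

$$\max_{j\le J}\mathbb Ew_j\le1+P\le3(1+G). \tag{11}$$

Next, $\|\Delta^{(1)}\|_*=1$, and $\|K^{(r)}-K^{(r-1)}\|_F\le3\cdot2^{-r}$ for $r\ge2$. Each $K^{(r)}$ has Frobenius norm one, and $\|K^{(r)}-K^{(\ell)}\|_F\le2^{1-\ell}$ for $r\ge\ell$. Thus F4 gives $\|\Delta^{(r)}\|_*\le12c_r2^{-r}$ for every $r$. By (4), (5), (9) and (11),

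$$\operatorname{tr}\Sigma_J\le C(\ell+1)\sum_rc_r^{-1}\cdot c_r^24^{-r}\cdot4^r(1+P)\le C\ell^2(1+G).$$

**Step 4: Proof of (b).** Put $x_j=b^\top X_ja=v^\top\bar X_jv$. For an interval $I=\{j_0,\ldots,j_1\}\subseteq\{1,\ldots,J\}$, let

$$\theta_I=\frac1{100}\sum_{j\in I}x_j^2,\qquad u_I=\frac1{50k}\sum_{j\in I}\|\bar X_jv\|^2 .$$

We claim that $\Theta\le\theta_I\le\Theta+1$ implies $u_I\ge\theta_I/6$.

Suppose otherwise, and condition on $\beta=j_0$. If the walk reaches the cap, its weight stays at least $w_{\max}$. If it does not, then $A_j=\bar X_j/(10k)$ throughout $I$. Since $\operatorname{tr}e^H\ge e^{v^\top Hv}$, in both cases

$$w_{j_1}\ge\min(F,w_{\max}),\qquad F=n^{-k}\exp\Big(\sum_{j\in I}\xi_jx_j/10-u_I\Big).$$

Let $B=16N^3$. The inequality $\cosh x\ge e^{x^2/3}$ for $|x|\le1$ gives

$$\mathbb EF\ge n^{-k}e^{\theta_I/3-u_I}\ge n^{-k}e^{\Theta/6}=B .$$

So $F'=BF/\mathbb EF$ satisfies $F'\le F$ and $\mathbb EF'=B$. Its second moment is

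$$\mathbb EF'^2=B^2\prod_{j\in I}\big(1+\tanh^2(x_j/10)\big)\le B^2e^{\theta_I}\le Bw_{\max}.$$

Since $\min(z,c)\ge z-z^2/(4c)$ for $c>0$, it follows that $\mathbb E[w_{j_1}\mid\beta=j_0]\ge3B/4$. Therefore $\mathbb Ew_{j_1}\ge12N^2$. This contradicts (11) and $G\le N^2$, and proves the claim.

Each index contributes at most $1/100$ to $\theta_I$. We can thus split $\{1,\ldots,J\}$ into intervals covered by the claim and a last interval with $\theta_I<\Theta$. Summing over the intervals and multiplying by $100$ gives (6). $\square$

## B FROM WEIGHTED POOLS TO FROZEN LEARNERS

**Proof of Lemma 4.1.** Let $W=(\operatorname{span}D)^\perp$. We maintain the invariant that the compression of $\delta^2I-\Sigma$ to $W$ is positive definite. Let $\mathcal P$ be its inverse on $W$, extended by zero. Initially $\mathcal P=\delta^{-2}I$.

When $\psi$ arrives with weight $\mu$, put $\pi=\mu\langle\psi,\mathcal P\psi\rangle$ and select $\psi$ with probability $\min(1,\pi)$. If $\pi=0$, the compression does not change. Otherwise there are two cases.

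- If $\psi$ is selected, $W$ becomes $W\cap\psi^\perp$, on which the new term vanishes. The invariant is preserved. By the Schur complement formula, $\mathcal P$ decreases by $(\mu/\pi)\,\mathcal P\psi\otimes\mathcal P\psi$.
- If $\psi$ is not selected, then $\pi<1$, so the invariant is again preserved. By the Sherman–Morrison formula, $\mathcal P$ increases by $\frac{\mu}{1-\pi}\,\mathcal P\psi\otimes\mathcal P\psi$.

The expected change of $\mathcal P$ is zero when $\pi<1$ and negative semidefinite otherwise. Hence $\mathbb E\mathcal P\preceq\delta^{-2}I$ at all times, and $\psi$ is selected with probability at most $\mu/\delta^2$.

Finally, let $M\in\mathcal E(\Sigma)$ and let $X$ be its projection onto $W$. Then $\|X\|_F^2=\langle X,M\rangle\le\sqrt{\Sigma[X]}\le\delta\|X\|_F$. $\square$

**Proof of Theorem 3.3 with exact expectations.** When Algorithm 1 finishes a task, either $D$ spans all matrices or the task is within $\delta$ of $\mathcal E(\Sigma)$. By Lemma 4.1, the learner is $\epsilon$-accurate.

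Suppose that $J\le N$ witnesses have been processed, and let $\Gamma=\sum_{j\le J}\sum_i\langle X_j,\phi_i\rangle^2$. By (1),

$$G+J\delta^2\le\Gamma\le RJ. \tag{12}$$

Taking traces in Assumption 2.2 gives $R\le\kappa n<N$, so $G\le N^2$. With $v_i=(b_i,a_i)/\sqrt2$, the same assumption gives

$$\sum_i\|\bar X_jv_i\|^2=\frac12\sum_i\big(\|X_ja_i\|^2+\|X_j^\top b_i\|^2\big)\le\kappa .$$

Summing (6) over the hidden directions and using (12), we obtain

$$\Gamma\le100R\Theta+12\kappa J/k\le100R\Theta+\Gamma/2 .$$

Thus $\Gamma\le200R\Theta$. We have $R/\delta^2\le kn/24$ and $\Theta\le96kn$, so $J\le\Gamma/\delta^2\le800(kn)^2<N$. The case $j=N$ therefore never occurs.

The weighted pool does not depend on the rounding coins. Theorem 3.2(a) and Lemma 4.1 give $\mathbb E|D|\le C\ell^2R\Theta/\delta^2$. Substituting $\Theta=O(k\log n)$, $\ell=O(\log(k\log n))$ and $k=O(\kappa/\epsilon^2)$ proves the bound. $\square$

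## C COMPLEXITY ANALYSIS

We count arithmetic operations, matrix exponentials and singular value decompositions over the reals. After choosing $X_j$, replace $\mathbb E\Lambda_j$ by the average of $\Lambda_j$ over fresh independent simulations of (2), run on $X_1,\ldots,X_j$. Call the resulting pool $\hat\Sigma_j$. Let $\Sigma_j$ denote the exact pool (5) for the same witnesses.

Since $w_j\le e\,w_{\max}$, the norm bounds of Step 3 give $\operatorname{tr}\Lambda_j\le C\ell w_{\max}=n^{O(k)}$. This also bounds every entry of $\Lambda_j$, viewed as a $pq\times pq$ matrix. Apply Hoeffding's inequality conditionally on the past at each step. With $n^{O(k)}$ simulations per step, all entries of all increments are within $1/(N^2n^4)$ of their means, with probability at least $1-n^{-2}$.

On this event, the absolute values of the entries of $\hat\Sigma_j-\Sigma_j$ sum to at most $1/N$ for every $j$. The witnesses satisfy (1) with $\hat\Sigma_{j-1}$, so $J\delta^2\le\Gamma$ and $G\le\Gamma+1\le N^2$. Also $\operatorname{tr}\hat\Sigma_J\le\operatorname{tr}\Sigma_J+1$. The argument of Appendix B therefore gives the same size bound.

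The complementary event adds at most $pq/n^2\le1$ to $\mathbb E|D|$, and accuracy holds on both events. There are at most $N$ steps, each taking $n^{O(k)}$ operations. This completes the proof of Theorem 3.3. $\square$

## D ARBITRARY POOLS

**Proof of Theorem 3.4.** Run Algorithm 1 with exact expectations, $k=\lceil\sqrt n\rceil$ and $N=\lceil(C_0n/\epsilon)^4\rceil$, for a large constant $C_0$. We make two changes.

First, maintain $V=\sum_j\bar X_j^2$ and an orthonormal list $z_1,z_2,\ldots$ in $\mathbb R^n$, initially empty. After each witness, while some unit vector $z$ orthogonal to the list has $z^\top Vz\ge n$, append it. Writing $z=(b,a)$, add to $D$ the normalizations of the nonzero matrices $e_ia^\top$ and $be_i^\top$. There are at most $n$ of them. Let $\mathcal L$ be the span of all these extra directions. The rounding rule ignores them.

Second, use $\mathcal E(\Sigma)+\mathcal L$ in place of $\mathcal E(\Sigma)$ in the distance test. Accuracy and (1) continue to hold. Each witness is now orthogonal to $\mathcal L$, so $\bar X_jz=0$ for every $z$ already listed.

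Since $\operatorname{tr}V=2J$, the list has at most $2J/n$ vectors and contributes at most $2J$ directions. We claim that

$$\|V\|_{\rm op}\le(n+1)\lceil\log_2(n+1)\rceil^2. \tag{13}$$

Complete the list to an orthonormal basis, and let $h(j)$ be its length when $X_j$ was chosen. For any $c$ and any $v\in\operatorname{span}\{z_i:i>c\}$,

$$\sum_{j:\,h(j)\le c}\|\bar X_jv\|^2\le(n+1)\|v\|^2. \tag{14}$$

Indeed, just before the last such witness, $v$ was orthogonal to the list, so the sum was at most $n\|v\|^2$. That witness adds at most $\|v\|^2$.

Now view $v\mapsto(\bar X_jv)_j$ as a block matrix, with rows grouped by $h=h(j)$ and columns indexed by the basis vectors $z_i$. It is supported on $h<i$. As in the Rademacher–Menshov argument, split it according to the highest binary digit at which $h$ and $i$ differ. Each part is block diagonal, with one block for each common prefix. Each block lies in a rectangle $h\le c<i$, so its norm is at most $\sqrt{n+1}$ by (14). There are $\lceil\log_2(n+1)\rceil$ parts, which proves (13).

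If $R>n^2$, the theorem follows from $|D|\le pq$. Otherwise $R<N$, and (12), (6) and (13) give

$$\Gamma\le R\big(100\Theta+12\|V\|_{\rm op}/k\big)=O\big(R\sqrt n\log^2(C_0n/\epsilon)\big).$$

For large $C_0$ this implies $J\le\Gamma/\delta^2<N$. Hence $\mathbb E|D|\le C\ell^2(1+\Gamma)/\delta^2+2J$, where $\ell=O(\log(n/\epsilon))$. $\square$

## E PROOFS OF THE LOWER BOUNDS

### E.1 PROOF OF THEOREM 5.1

We use two published results.

- Any $s$ real polynomials of degree at most $e$ in $1\le d\le s$ variables realize at most $(Ces/d)^d$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Pollack & Roy, 1993).
- Let $f$ be a function of independent Haar matrices in $SO(m)$ that is $\lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then $\Pr(f\ge\mathbb Ef+x)\le\exp(-(m-2)x^2/(24\lambda^2))$ (Meckes, 2019, Theorem 5.17).

**The stream.** Let $R=2^h$ and draw a Haar orthonormal basis $(u_x)$ indexed by $x\in\{\pm1\}^h$. For $t\le h/2$, present the task $\{O_t/\sqrt R\}$, where $O_t=\sum_xx_tu_xu_x^\top$. This stream is $(R,1)$-realizable.

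Condition on $O_1,\ldots,O_{t-1}$ and on the learner's coins. The joint eigenspaces of the earlier tasks have dimension $m=R/2^{t-1}\ge\sqrt R$. On these spaces, $O_t$ is a direct sum of independent Haar rotations of $\operatorname{diag}(I_{m/2},-I_{m/2})$. Suppose that $|D_{t-1}|\le Rh$, and let $\mathcal S$ be the space of symmetric parts of matrices in $\operatorname{span}D_{t-1}$.

**The old pool does not predict $O_t$.** Define $g(F)=F(I+F^2)^{-1}$. We show that, for large $R$, with probability at least $1-1/R$,

$$\sup_{F\in\mathcal S}\langle g(F),O_t\rangle\le R/16. \tag{15}$$

We have $\|g(F)\|_{\rm op}\le1/2$. Each entry of $g(F)$ is a ratio of polynomials of degree at most $2R$ in the coordinates of $F\in\mathcal S$, with denominator $\det(I+F^2)>0$. Compare each entry with each multiple of $1/R$ in $[-1,1]$. By the sign bound, these comparisons have $\exp(O(R\log^2R))$ possible outcomes. Choosing one representative per outcome gives a $1$-net of $g(\mathcal S)$.

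For a net point $g(F)$, the variable $\langle g(F),O_t\rangle$ has mean zero and is $\sqrt R$-Lipschitz in the rotations. It exceeds $R/32$ with probability at most $\exp(-R^{3/2}/C)$. Passing from the net to $g(\mathcal S)$ adds at most $\sqrt R$. A union bound proves (15).

**Many directions must be added.** Let $\rho=|D_t\setminus D_{t-1}|$. Take the symmetric part of the learner's approximation. This gives $F\in\mathcal S$ such that $O_t-F$ is within $\sqrt R/4$ of a matrix of rank at most $2\rho$. The same is then true of

$$\Omega=(F-\mathrm iI)^{-1}-(O_t-\mathrm iI)^{-1}=(F-\mathrm iI)^{-1}(O_t-F)(O_t-\mathrm iI)^{-1},$$

because both resolvents have operator norm at most one. Since $\|\Omega\|_{\rm op}\le2$, the Eckart–Young theorem gives $\|\Omega\|_F^2\le8\rho+R/16$.

The real part of $\Omega$ is $g(F)-O_t/2$. By (15), its squared norm is at least $R/4-R/16$. Hence $\rho\ge R/64$.

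With probability at least $1-h/R$, the pool therefore either exceeds size $Rh$ or gains $R/64$ directions in each of $\lfloor h/2\rfloor$ rounds. Averaging over the basis yields a fixed stream with the stated bound. $\square$

### E.2 PROOF OF THEOREM 5.2

The construction is an unconditional algebraic counterpart of the gap between batch and online matrix multiplication conjectured by Henzinger et al. (2015).

**The stream.** Let $(x_{uv})_{u,v\le h}$ be the standard basis of $\mathbb R^{h^2}$. Let $(y_{vc})_{v,c\le h}$ be uniformly random distinct standard basis vectors of $\mathbb R^{10h^3}$. Put

$$M_{uc}=\sum_{v=1}^hx_{uv}y_{vc}^\top,\qquad\text{so that}\quad\|M_{uc}\|_F^2=h .$$

Present the tasks $\{M_{uc}/h^7\}$ in batches $c=1,\ldots,h$.

**The joint pool.** The algorithm of Strassen (1969) writes all $M_{uc}$ as $\{0,\pm1\}$-combinations of $R_0=7^d$ outer products. Each factor is a $\{0,\pm1\}$-combination of the $x_{uv}$ or of the $y_{vc}$, and so has norm at most $h$. Normalizing gives directions $b_ia_i^\top$ and coefficient vectors of norm at most $h^2\sqrt{R_0}$.

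To obtain $\kappa=4$, enlarge the two spaces by new orthonormal vectors $e_i$ and $e_i'$, $i\le R_0$. With $\alpha=R_0^{-1/2}$, replace $b_ia_i^\top$ by the four directions

$$\frac{(\alpha b_i\pm e_i)(\alpha a_i\pm e_i')^\top}{1+\alpha^2}.$$

Their sum is $4b_ia_i^\top/(1+R_0)$. The outer products of all the new left factors sum to

$$\frac4{1+\alpha^2}\sum_i\big(\alpha^2b_ib_i^\top+e_ie_i^\top\big)\preceq4I,$$

and likewise on the right. The coefficient norms grow by the factor $(1+R_0)/2$, to at most $h^2R_0^{3/2}\le h^7$. The stream is thus $(4R_0,4)$-realizable, with $n=O(h^3)$.

**The frozen pool.** An $\epsilon$-accurate learner provides approximations with $\|M_{uc}-\hat M_{uc}\|_F^2\le h/4$. Suppose that it holds at most $h^3$ directions before batch $c$, and let $\Pi$ project onto the orthogonal complement of their right factors. Given the past, each $y_{vc}$ is uniform over at least $9h^3$ unused coordinates. Hence $\mathbb E\|(I-\Pi)y_{vc}\|^2\le1/9$.

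Let $\rho$ be the number of directions added during the batch. Multiplication by $\Pi$ annihilates all older directions, so $[\hat M_{1c}\Pi,\ldots,\hat M_{hc}\Pi]$ has rank at most $\rho$. On the other hand, $[M_{1c},\ldots,M_{hc}]$ has $h^2$ singular values equal to one. By Eckart–Young,

$$h^2-\rho\le\sum_u\|M_{uc}-\hat M_{uc}\Pi\|_F^2\le h\sum_v\|(I-\Pi)y_{vc}\|^2+\frac{h^2}4 .$$

The conditional expectation of $\rho$ is therefore at least $h^2/2$. If $\pi$ is the probability that the final pool exceeds size $h^3$, then

$$\mathbb E|D|\ge\max\{\pi h^3,(1-\pi)h^3/2\}\ge h^3/3 .$$

Averaging yields a fixed stream. Its price is at least $h^{3-\log_27}/12$, and $3-\log_27>0.19$ gives the stated exponents.

The lower bound used only relative error $1/2$. Replacing Strassen's algorithm by bilinear algorithms of rank $h^{\omega+o(1)}$ proves the last assertion. $\square$

## F LIMITATIONS

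The results count directions in the deployed pool. Each task still stores its own coefficients, and the learner stores its witnesses during training. We analyze the adapter architecture of PROTEUS, but not its optimizer, orthogonality constraint or retrieval rule. The constants and the exponent of the running time are large, and we report no experiments. Two questions remain open: whether the factor $(\log\log n)^2$ can be removed, and whether the price stays polylogarithmic at fixed tolerance when $\kappa$ is unbounded.
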